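\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\pa}{\mathbin{\|}}

\title{\LARGE \bf Realization of a Biquadratic Impedance with Double Poles and Zeros as a Series-Parallel Network with Seven, Eight, or Nine Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives necessary and sufficient conditions for a positive-real impedance $k(s+z)^2/(s+p)^2$ to be realizable as a series-parallel $RLC$ (damper-spring-inerter) network with no more than seven elements, and with no more than eight elements. All series-parallel structures are allowed, whereas the seven-element theorem of Wang, Chen, Li, and Chen concerns the connection of a three-element network with a four-element one. The remaining impedances of this form, which include an interval of pole-zero ratios, need exactly nine elements in a series-parallel realization.
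\end{abstract}

\section{Introduction}

This paper concerns the least number of elements in a series-parallel realization of
\begin{equation}\label{Zgen}
Z(s)=k\frac{(s+z)^2}{(s+p)^2},\qquad k,z,p>0,\quad p\neq z .
\end{equation}
This number depends only on $\eta=\max\{p/z,z/p\}$. The function is positive real if and only if $\eta\le\eta_*:=3+2\sqrt2$, which is assumed throughout.

Five- and six-element realizations of biquadratics were classified by Jiang and Smith \cite{JS11,JS12}. For \eqref{Zgen}, Wang, Chen, Li, and Chen \cite{WCLC,Supp} obtained the condition for at most six elements. Their main theorem treats the seven-element networks formed by connecting a three-element and a four-element network. Wang and Chen \cite{WC21} later treated seven-element networks with three reactive elements. At the other end, the Bott--Duffin procedure \cite{BD} realizes a biquadratic minimum function with eight elements, and any positive-real biquadratic with at most nine. Hughes and Smith \cite{HS14} proved that a series-parallel realization of a biquadratic minimum function needs eight.

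Here the seven-element problem is solved for all series-parallel structures, and so is the eight-element problem. With the earlier results, this determines the least number of elements for every $\eta$. It also shows that the Bott--Duffin count of nine cannot be lowered for series-parallel realizations of biquadratics.

The proofs replace the enumeration of graphs by three bilinear inequalities. These combine Tellegen's theorem \cite{Tel} with the nonnegativity of the coefficients of internal voltages and currents, an idea that goes back to Fialkow and Gerst \cite{FG}. Networks with two resistors are handled by splitting the real part, as in Miyata's method \cite{Miy}.

\section{Preliminaries of Series-Parallel Synthesis}\label{pre}

All networks are series-parallel, with positive finite element values. Series and parallel connections are written $N_1+N_2$ and $N_1\pa N_2$; repeated letters $R,L,C$ may have different values. A \emph{subnetwork} is a network occurring in some way of assembling $N$. The \emph{components} of a series (resp.\ parallel) connection are the terms of its finest series (resp.\ parallel) decomposition.

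\emph{The axis} means the imaginary axis together with $\infty$. Poles on the axis have positive residues, so they never cancel in a sum of positive-real functions. The poles and zeros of a lossless network lie on the axis, and those of an $RC$ network are real. A positive-real function of degree at most one needs at most three elements. Two further known facts are used.
\begin{enumerate}
\item[(F1)] A network $R+(R\pa N)$ is equivalent to a network $R\pa(R+N')$, and conversely, where $N'$ is $N$ with all impedances multiplied by a constant \cite[Lemma~17]{Hug20}.
\item[(F2)] The number of capacitors is at least the number of positive squares of the kernel $(Z(s')-Z(s))/(s-s')$ (see \cite[Lemma~7]{Hug18}). In particular, a double real pole and another simple real pole with positive residue require two capacitors.
\end{enumerate}

By scaling and duality one may take
\begin{equation}\label{Z}
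Z(s)=\frac{(s+\eta)^2}{(s+1)^2},\qquad \Theta:=(\eta-1)(\eta-3),\qquad T:=\Theta-2 .
\end{equation}
With $x=\omega^2$, one has $\Re Z(j\omega)=(x^2-Tx+\eta^2)/(x+1)^2$. Since $Z(\eta/s)=\eta^2/Z(s)$, the rescaled frequency inverse dual \cite[Section~III]{Supp} of a realization is again a realization. This \emph{symmetry} exchanges series and parallel connections.

\section{Realizability with No More Than Seven or Eight Elements}

Six constants are needed. Their existence and uniqueness are proved below. The decimal values are numerical evaluations.

Let $\eta_1\approx5.334$ be the root in $(16/3,5.34)$ of $f(\eta)=\eta^4-6\eta^3+6\eta^2-14\eta+5$, which is increasing for $\eta\ge5$. Let $\eta_2\approx5.394$ be the value in $(\eta_1,\eta_*]$ for which
\begin{equation}\label{e2}
\frac{T}{\eta^2}=\frac1{a^2}+\frac2{2a+1},\qquad \frac{T+1}{a^2}+\frac{\eta^2}{(2a+1)^2}=1
\end{equation}
has a solution $a>0$. Let $\eta_3\approx5.7142$ be the larger root of $(\eta-1)(\eta-4)=\sqrt2\,\eta$.

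For $t>0$, put $E=t+1/t$ and let $b>0$ solve
\begin{equation}\label{e4}
b^2+2b+t^{-2}-t^2=aE-\frac1{ta},\qquad \zeta:=E+\sqrt{b^2+4b+3+t^{-2}},\quad a:=\frac{\zeta}{b}.
\end{equation}
Define $h(t)=\zeta(2\zeta-E)/(\zeta E-2)$ and $\eta_4=\max_{t>0}h(t)\approx5.719$.

Finally, for $\eta_3<\eta<\eta_*$, put $r=(\eta-3)/(\eta+1)$ and let $\xi$ be the positive root of
\begin{equation}\label{xi}
\xi^2+(2T-4/r)\xi=4\eta^2-T^2 .
\end{equation}
Let $\eta_5\approx5.723$ and $\eta_6\approx5.771$ be the respective solutions in this interval of
\begin{align}
e(q_0-1+e)&=2\sqrt\Theta\,(1-e), & e&:=\sqrt{r\xi},\quad q_0:=\sqrt{\eta^2+e^2/r^2}-e/r,\label{e5}\\
\frac{T-\xi}{2\eta^2}&=\frac{q_1+2}{2q_0+q_1}, & q_0&:=\eta\sqrt{\Theta/\xi},\quad q_1:=\sqrt{2q_0+\Theta}.\label{e6}
\end{align}

\begin{theorem}\label{T7}
A positive-real impedance \eqref{Zgen} has a series-parallel realization with no more than seven elements if and only if $\eta\le\eta_1$ or $\eta\in\{\eta_2,\eta_3\}$.
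\end{theorem}

\begin{theorem}\label{T8}
A positive-real impedance \eqref{Zgen} has a series-parallel realization with no more than eight elements if and only if $\eta\le\eta_4$ or $\eta\in\{\eta_5,\eta_6,\eta_*\}$.
\end{theorem}

\begin{theorem}\label{T9}
For every other positive-real impedance \eqref{Zgen}, and in particular whenever $5.8\le\eta<\eta_*$, the least number of elements of a series-parallel realization is nine.
\end{theorem}

The networks for the sufficiency part of Theorem~\ref{T7} are, up to symmetries, those of \cite[Lemmas~VIII.7, IX.3, IX.5]{Supp}. What is new in that theorem is that no other structure realizes a further ratio.

\section{Basic Lemmas}

Let a network have impedance $n/d$ in lowest terms, with nonnegative coefficients. A terminal current $I(s)$ determines the voltage and current of every subnetwork. The currents for which all of these are polynomials are the multiples of one polynomial $dq$, with $q$ monic. Call $q$ the \emph{surplus factor}.

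The whole network is always driven by $dq$. The \emph{pair} of a subnetwork consists of its resulting voltage $V=\sum v_js^j$ and current $I=\sum i_js^j$. Its \emph{loss polynomial} is defined by $P(\omega^2)=\Re\,[V(j\omega)I(-j\omega)]$. The count in the next lemma is a series-parallel counterpart of \cite[Theorem~9]{Hug18}.

\begin{lemma}\label{Lq}
\begin{enumerate}
\item The roots of $q$ lie in $\Re s<0$, and there are at least $\deg(n/d)+2\deg q$ reactive elements.
\item The polynomials of every pair have their roots in $\Re s\le0$. Their coefficients are nonnegative and do not exceed those of any enclosing subnetwork.
\item If there is at most one resistor, then $q=1$ and the resistor current has all its roots on the axis.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Single elements have $q=1$, and by duality it suffices to treat a series connection. If its parts have data $d',q'$ and $d'',q''$, then $dq=\operatorname{lcm}(d'q',d''q'')$. At a finite point, let $\delta,\delta',\delta''$ be the orders of $d,d',d''$ and $\epsilon,\epsilon',\epsilon''$ those of $q,q',q''$. Then $\epsilon=\max\{\delta'+\epsilon',\delta''+\epsilon''\}-\delta$. Moreover, $\delta=\max\{\delta',\delta''\}$ unless $\delta'=\delta''$ and the point lies in $\Re s<0$. Hence $\delta+2\epsilon\le\delta'+2\epsilon'+\delta''+2\epsilon''$. Pole orders at $\infty$ are subadditive, so Part~1 follows by induction.

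A root of the voltage of a part is a root of the common current or a zero of the impedance of that part. All voltages and currents are positive for $s>0$. Descending from the terminals gives Part~2.

In Part~3 one part is lossless, so $d=\operatorname{lcm}(d',d'')$. This differs from the denominator of the other part by a factor with roots on the axis, and induction applies.
\end{IEEEproof}

Duality leaves $q$ unchanged, and frequency inversion reverses its coefficients. Thus the symmetry preserves the degrees of surplus factors.

\begin{lemma}\label{L1}
Let a network with exactly one resistor $R$ have impedance $F=n/d$ without poles on the axis, where $d=s^\ell+d_{\ell-1}s^{\ell-1}+\dots+d_0$. Then $F(0),F(\infty)\in\{0,R\}$, and one of them vanishes if $\ell=3$. Suppose also that there are exactly $\ell$ reactive elements.

If $\ell=2$, the network is one of the following, with $n$ and $P$ given up to constants:
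\[
\begin{array}{lll}
K_1=C\pa(R+L) & n=s+d_1 & P=1\\
K_2=R\pa L\pa C & n=s & P=x\\
K_3=L\pa(R+C) & n=s(s+d_0/d_1) & P=x^2\\
K_4=R\pa(L+C) & n=s^2+d_0 & P=(x-d_0)^2 .
\end{array}
\]
If $\ell\in\{3,4\}$ and $F(\infty)=0<F(0)$, then $P=F(0)d_0^2(1-ux)^2$, and the network is equivalent to one of
\[
\begin{array}{ll}
M_1=C\pa(L+(C\pa R)) & u=0\\
M_2=C\pa(R+(L\pa C)) & u=1/d_1\\
M_3=C\pa R\pa(L+C) & u=d_2/d_0\\
Q_1=C\pa(L+(C\pa(L+R))) & u=0\\
Q_2=C\pa(L+R+(L\pa C)) & u=d_3/d_1\\
Q_3=C\pa(L+(R\pa(L+C))) & d_0u^2-d_2u+1=0\\
Q_4=C\pa(L+C)\pa(L+R) & u=(d_2-d_1/d_3)/d_0 .
\end{array}
\]
Conversely, $K_3,K_4,M_2,Q_2$, and $Q_3$ (with either root $u$) exist for every $R>0$ and every strictly Hurwitz $d$ of the appropriate degree.
\end{lemma}
\begin{IEEEproof}
At $0$ and $\infty$, every reactive element is an open or a short circuit. If $\ell=3$, the resistor current either has degree less than three or, by Lemma~\ref{Lq}, vanishes at $0$. This proves the first claims.

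The network is a ladder terminated by $R$, whose lossless arms can be put in Foster form. The first arm is a shunt arm. This gives the list for $\ell=2$. If $0<F(0)<\infty$, the shunt arms consist of $C$ and branches $L+C$, and the series arms consist of $L$ and sections $L\pa C$. Distributing three or four reactive elements subject to $F(\infty)=0$ gives the second list, together with $C\pa((L\pa C)+(C\pa R))$, whose degree is only three. The values of $u$ follow by calculation.

The converse is immediate for $K_3$ and $K_4$. For $M_2$, use
\begin{equation}\label{M2}
n=s^2+(d_2-d_0/d_1)s+d_1,\qquad d=sn+(d_0/d_1)(s^2+d_1).
\end{equation}
For $Q_2$ and $Q_3$, the polynomial $d/d_0$ equals, respectively,
\begin{gather*}
(1+us^2)(1+RCs+LCs^2)+L'Cs^2,\\
(1+us^2)(1+RCs+LCs^2)+RC's(1+LCs^2),
\end{gather*}
where primes mark elements of the resonator. The interlacing of the roots of the even and odd parts of $d$ makes all element values positive.
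\end{IEEEproof}

Let $\nu$ be the larger degree in the terminal pair. Define the bilinear forms
\begin{align*}
\Phi_\tau&=v_1i_1+v_2i_0-v_0i_2-2\tau v_1i_0+\tau^2v_0i_0,\\
\Psi_\sigma&=v_{\nu-1}i_{\nu-1}+v_\nu i_{\nu-2}-v_{\nu-2}i_\nu-2\sigma v_\nu i_{\nu-1}+\sigma^2v_\nu i_\nu,\\
S_w&=v_0i_1-2w(v_0i_3-v_3i_0)+w^2(v_2i_3-v_3i_2)\qquad(\text{for }\nu=3).
\end{align*}
They are additive under series and parallel connection. Their values on single elements are
\begin{equation}\label{tab}
\begin{array}{c|ccc}
 &\Phi_\tau&\Psi_\sigma&S_w\\\hline
R& R(i_1-\tau i_0)^2& R(i_{\nu-1}-\sigma i_\nu)^2& Ri_0i_1\\
C& 0&0& C(v_0-wv_2)^2\\
L& 2Li_0(i_1-\tau i_0)& 2Li_{\nu-1}(i_{\nu-2}-\sigma i_{\nu-1})& Lwi_2(2i_0-wi_2).
\end{array}
\end{equation}

\begin{lemma}\label{Lf}
Every subnetwork satisfies $\Phi_0\ge0$ and $\Psi_0\ge0$. Suppose that a subnetwork has surplus factor $1$, and that its pair has greatest common divisor $\pi=\prod(s+\lambda_j)$ with $\pi(0)\ne0$. Then it satisfies $\Phi_\tau\ge0$ for $\tau\le\sum1/\lambda_j$, and $\Psi_\sigma\ge0$ for $\sigma\le\sum\lambda_j$.
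\end{lemma}
\begin{IEEEproof}
The first claim follows from \eqref{tab} and Lemma~\ref{Lq}. In the second, $\pi$ divides every inductor current. Hence $i_1\ge i_0\sum1/\lambda_j$ and $i_{\nu-2}\ge i_{\nu-1}\sum\lambda_j$ for each inductor.
\end{IEEEproof}

Direct expansion gives $\Phi_\tau(\pi V,\pi I)=\pi(0)^2\Phi_{\tau-\sum1/\lambda_j}(V,I)$ and $\Psi_\sigma(\pi V,\pi I)=\Psi_{\sigma-\sum\lambda_j}(V,I)$, with $\nu$ lowered by $\deg\pi$ on the right. Thus a realization of \eqref{Z} with $q=\prod(s+\lambda_j)$ has
\begin{equation}\label{root}
\Phi_\tau=q(0)^2\Big[\big(\eta(\textstyle\sum1/\lambda_j-\tau)+2\big)^2-\Theta\Big],\qquad
\Psi_\sigma=\big(\sum\lambda_j-\sigma+2\big)^2-\Theta .
\end{equation}
For $\eta>16/3$ one has $\Theta>10.1$, so $q\ne1$. If $q=s+a$, then both $a$ and $\eta/a$ are at least $\sqrt\Theta-2$. As $(\sqrt\Theta-2)/\eta$ is increasing, one obtains
\begin{equation}\label{arange}
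\begin{aligned}
1.17&<\sqrt\Theta-2\le a,\ \eta/a\le\eta/(\sqrt\Theta-2)<4.53&&\text{if }\eta>16/3,\\
1.57&<\sqrt\Theta-2\le a,\ \eta/a\le\eta/(\sqrt\Theta-2)<3.64&&\text{if }\eta>5.71 .
\end{aligned}
\end{equation}

From now on, $w=2a+1$ and $S=S_w$. For $I=(s+1)^2(s+a)$, one has
\[
S/w=wv_2-v_0-(2a^2+3a+2)v_3,\qquad \Phi_0=wv_1+av_2-(a+2)v_0 .
\]
Put $\Lambda(a,\eta)=a(\Theta-1)-2(\eta-1)$ and $H(a,\eta)=(\eta+2a)^2-\Theta a^2$. Then
\begin{equation}\label{vals}
\begin{array}{l|ll}
V&S/w&\Phi_0\\\hline
(s+\eta)^2(s+a)&-\Lambda&H\\
(m_0+m_1s)(s+1)^2&2am_0-a(2a-1)m_1&4am_0+(4a+1)m_1\\
(s+1)(As^2+Bs+C)&wB-C-(2a^2+a+1)A&aA+(3a+1)B+(a-1)C .
\end{array}
\end{equation}

\begin{lemma}\label{Lsuf}
If $3<\eta\le\eta_1$, then $Z$ is realizable with at most seven elements. Moreover, there is $a_1\approx3.97$ with $\Lambda(a_1,\eta_1)=a_1(2a_1-1)$ and $H(a_1,\eta_1)=4a_1+1$.
\end{lemma}
\begin{IEEEproof}
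Choose $a>1$ with $a-1/a=2(\eta-1)/(\eta-3)$, and put $m_0=a+(\eta-1)/a-\Theta/2$. The numerator of $Z-(s+m_0)/(s+a)$ over $(s+1)^2(s+a)$ is a quadratic with positive leading coefficient. By \eqref{vals}, it has $S=\Phi_0=0$, so it is a multiple of the $n$ in \eqref{M2}. It remains to check that $m_0\ge0$.

One has $m_0=\eta(1/a-y)$ with $y=(\eta-1)^2(\eta-5)/(2\eta(\eta-3))$. Thus $m_0>0$ if $\eta\le5$. For $\eta>5$, $m_0$ has the sign of
\[
1-y\Big(y+\frac{2(\eta-1)}{\eta-3}\Big)=-\frac{(\eta^2-4\eta+5)f(\eta)}{4\eta^2(\eta-3)^2}.
\]
At $\eta=\eta_1$ one has $m_0=0$, which gives the last claim.
\end{IEEEproof}

\begin{lemma}\label{Lalg}
Let $\eta>\eta_1$ and let $a$ satisfy \eqref{arange}. Suppose that $S\ge0$ and $\Phi_0\ge0$ on the pair $\big((s+\eta)^2(s+a)-V_1,\,(s+1)^2(s+a)\big)$.
\begin{enumerate}
\item $V_1$ is not of the form $(m_0+m_1s)(s+1)^2$ with $m_0\ge0$ and $0\le m_1\le1$.
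\item If $V_1=(s+1)(As^2+Bs+C)$ with $A,B,C\ge0$, $A\le1$, and $|aA-C|\le(a+1)B$, then $\eta\le\eta_3$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $\Lambda$ increases with $\eta$. For $a\ge3$, one has $\partial_\eta H<0$ and $\partial_aH<-13$.

1) Otherwise \eqref{vals} gives $\Lambda(a,\eta_1)<a(2a-1)m_1$ and $(4a+1)m_1\le H(a,\eta)$. The roots of the quadratic $a(2a-1)-\Lambda(a,\eta_1)$ are $a_1$ and $(\eta_1-1)/a_1<1.17$. Since $m_1\le1$, it follows that $a>a_1$. As $\Lambda(a,\eta_1)/(2a-1)$ is increasing, $am_1>a_1$. Therefore $H(a,\eta_1)-a_1/a>4a_1$. But the left side decreases for $a\ge a_1$ and equals $4a_1$ at $a_1$.

2) Assume $\eta>\eta_3$, and put $a_3=\eta_3/(\eta_3-4)=3.333\ldots$. At $(a_3,\eta_3)$ one has $\Lambda=2a^2+2a+1$ and $H=a^2$. From $S\ge0$ and $C\le aA+(a+1)B$,
\[
\Lambda(a,\eta_3)<(2a^2+2a+1)A .
\]
The roots of $2a^2+2a+1-\Lambda(a,\eta_3)$ are $a_3$ and $(2\eta_3-1)/(2a_3)<1.57$. Hence $a>a_3$. As $a\Lambda(a,\eta_3)/(2a^2+2a+1)$ is increasing, $aA>a_3$.

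Now $\Phi_0\ge0$ gives $H(a,\eta_3)>aA>3>H(3.55,\eta_3)$. So $a<3.55$, and then $3a+1\ge a^2-1$. Using $\Phi_0\ge0$ again,
\[
a_3^2>H(a,\eta)\ge aA+(a-1)\big((a+1)B+C\big)\ge a^2A>a_3^2,
\]
which is impossible.
\end{IEEEproof}

\section{Lemmas on the Structure of Minimal Realizations}

From here on, $N$ denotes a realization of \eqref{Z} with the least number of elements, and one of the following is assumed:
\begin{itemize}
\item[(H7)] $N$ has at most seven elements and $\eta>\eta_1$;
\item[(H8)] $N$ has eight elements and $\eta>\eta_3$.
\end{itemize}
Since $q\neq1$, there are at least two resistors, so $\deg q\in\{1,2\}$. This section assumes $q=s+a$.

At $s_0=j\sqrt\eta$ one has $|Z(s_0)|=\eta$ and
\[
\kappa:=\Re Z(s_0)=\frac{\eta(6\eta-\eta^2-1)}{(\eta+1)^2}<\begin{cases}0.34,&\eta>16/3,\\0.0832,&\eta>5.71 .\end{cases}
\]

\begin{lemma}\label{Lnf}
The network can be chosen as $N_0\pa(N_1+N_2)$, with these properties.
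\begin{enumerate}
\item $N_0$ is absent, a resistor, or a two-element network. Its admittance is $Y_0=(c_0+c_1s)/(s+\eta)$, with $c_0,c_1\ge0$.
\item The common current of $N_1$ and $N_2$ is $I_c=(s+a)D$, where $D=(s+1)^2-(s+\eta)(c_0+c_1s)$ is a quadratic with positive coefficients.
\item All subnetworks of $N_1$ and $N_2$ have surplus factor $1$, and both impedances $Z_1,Z_2$ have a pole at $-a$.
\item $N_2$ is a parallel connection with $\deg Z_2=3$ and $Z_2(0)>0$. It contains an inductor with $i_1<i_0/a$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Consider a subnetwork with surplus factor different from $1$. It has at least two resistors and two reactive elements, so by minimality its impedance has degree at least two. Its pair has degree at most three. Hence its impedance is biquadratic, its surplus factor is some $s+a'$, and it has at least six elements.

Choose such a subnetwork $N'$ minimal under inclusion. By symmetry, it may be taken to be a series connection. At most two elements lie outside $N'$. No lossless part is attached to it at any stage. Indeed, $Z$ has no pole or zero on the axis. Removing a series resistance (at most $\kappa<1$) or a parallel conductance (at most $\kappa/\eta^2$) creates none at $0$ or $\infty$.

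If only resistors are attached, then $a'=a$, and by (F1) a parallel resistor can be placed outermost. Otherwise a two-element network of degree one is attached. If it is in series, its voltage shares a quadratic factor with $(s+1)^2(s+a)$, and so vanishes at $-1$. The terminal voltage does not, so $a'\ne1$ and thus $a'=a$. The parallel case is dual, since $a\ne\eta$. There the attached current vanishes at $-a$, so the pole of the attached admittance is $-\eta$.

Thus $N=N_0\pa N_c$, where $N_c$ is a series connection with current $I_c$. Its components and their subnetworks have surplus factor $1$. From $\Re Y_0(s_0)\le\kappa/\eta^2$,
\begin{equation}\label{c}
\eta(c_0+c_1)\le\kappa(\eta+1)/\eta<0.404 .
\end{equation}
So $D$ has positive coefficients, $D'(0)/D(0)>1$, and its roots sum to at least $-2$. A real root $-\lambda$ satisfies $(\lambda-1)^2\le0.404(1-\lambda/\eta)$, which gives $\lambda<1.55$.

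Take $\tau=\min\{1/a,0.64\}$. Then $1/a-\tau<1/4.53$, so $\Phi_\tau<0$ on $N$ by \eqref{root} and \eqref{arange}. By \eqref{tab} and Lemma~\ref{Lf}, $\Phi_\tau\ge0$ on $N_0$. The same holds for each component of $N_c$ of degree at most two, because its $\pi$ is a nonconstant factor of $I_c$. It also holds for a component with $v_0=0$, because then $\Phi_\tau=v_1(i_1-2\tau i_0)+v_2i_0$ and $i_1/i_0>1/a+1$.

Hence some component $N_2$ has $\Phi_\tau<0$, and this gives Property~4. Let $N_1$ consist of the other components. It must cancel the additional pole of $Z_2$ at $-a$. It has at most four elements, so Property~3 holds.
\end{IEEEproof}

Write $Z_c=Z_1+Z_2=(s+\eta)^2/D$. If $\eta>5.71$, the bound in \eqref{c} becomes $0.098$, whence $\eta|Y_0(s_0)|<0.038$. Therefore
\begin{equation}\label{est}
\Re Z_c(s_0)\le\frac{\kappa}{0.962^2}<0.09,\quad |Z_c(s_0)|>5.5,\quad |D(s_0)|<1.04(\eta+1),\quad D(0)>0.9 .
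\end{equation}
In this range, \eqref{arange} gives $1+a^2/\eta<3.33$ and $a+\eta/a<5.25$. If $Z_1=(m_0+m_1s)/(s+a)$, then $\Re Z_1(s_0)=(m_0a+m_1\eta)/(\eta+a^2)$, so
\begin{equation}\label{m}
m_0<0.48,\qquad m_1<0.3\qquad\text{under (H8)}.
\end{equation}
When $Y_0$ is a constant $g\ge0$, write $D=(1-g)(s+p_1)(s+p_2)$. Then $p_1,p_2>0$ and $1<p_1+p_2\le2$.

\begin{lemma}\label{LS}
Suppose that $Z_2(\infty)=0$ or that $N_2$ has only one inductor. Then $S\ge0$ on $N_2$. If also $N_0$ is absent, then $\deg Z_1\ne1$, and $\deg Z_1=2$ implies $\eta\le\eta_3$.
\end{lemma}
\begin{IEEEproof}
By \eqref{tab}, only the inductors need be examined. If $Z_2(\infty)=0$, each of them has $Li_2=v_3=0$. If there is only one, its current is a product of factors of numerators and denominators of $RC$ impedances, by the proof of Lemma~\ref{Lq}. Its roots are therefore real, so $4i_0i_2\le i_1^2<i_0^2/a^2$. This gives $wi_2\le2i_0$.

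The remaining claims follow from Lemma~\ref{Lalg}, as $Z_1(\infty)\le1$. The hypothesis $|aA-C|\le(a+1)B$ is the inequality $\Phi_0\ge0$ for $N_1$ and for its dual, each taken as a whole network with surplus factor $1$.
\end{IEEEproof}

\begin{lemma}\label{Linf}
In Lemma~\ref{Lnf}, one has $Z_2(\infty)=0$.
\end{lemma}
\begin{IEEEproof}
Assume $Z_2(\infty)>0$. By Lemma~\ref{L1}, $N_2$ has at least two resistors, and hence at least five elements. So $Y_0=g\ge0$ and $\deg Z_1\le2$.

Suppose that (H7) holds or that $\deg Z_1=2$. Then $g=0$, $N_1$ has one resistor, and $N_2$ has three reactive elements. By (F2) and Lemma~\ref{LS}, the residue of $Z_1$ at $-a$ is positive. Since $a>1$, the following cases remain:
\begin{enumerate}
\item[(a)] (H7), $g=0$, and $Z_1=m/(s+a)$, where $m\le\kappa(a+\eta/a)<2$;
\item[(b)] (H8) and $Z_1=(m_0+m_1s)/(s+a)$;
\item[(c)] (H8), $g=0$, and $Z_1=ms/((s+1)(s+a))$, where $m<0.09(1+1/\eta)(a+\eta/a)<0.56$.
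\end{enumerate}

\emph{Step 1: the roots of the voltage $V_2$ of $N_2$.}
In Case (a), $V_2=(s+\eta)^2(s+a)-m(s+1)^2$. A real root $-\lambda$ satisfies
\begin{equation}\label{lam}
m=(a-\lambda)\Big(\frac{\eta-\lambda}{\lambda-1}\Big)^2,
\end{equation}
so $0<\lambda<a$. A nonreal pair of roots has sum less than $m-2\eta<-a$.

In Cases (b) and (c), consider the half-plane $\Re s\ge-\max\{1,a-1\}$. It lies in $\Re s\ge-\eta/2$, so $|s+c|\le|s+\eta|$ there for $0\le c\le\eta$. The modulus of a real bilinear function with pole $-a$ is largest on this half-plane at $\infty$ or at the real boundary point. Hence $|m_0+m_1s|<|s+a|$ in Case (b), by \eqref{m}, and $m<|s+a|$ in Case (c). Thus $|Z_1/Z_c|<1$, and $V_2$ has no root in this half-plane.

In every case, $V_2$ is a strictly Hurwitz cubic. So no component of $N_2$ is lossless.

\emph{Step 2: some component of $N_2$ has degree three.}
Otherwise Lemma~\ref{Lf} applies to each component, with $\pi$ a nonconstant factor of $V_2$.

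In Case (a), take the least $\lambda$ in \eqref{lam}, and put $y=a-\lambda$. Then $\Psi_\lambda\ge0$ on $N_2$ and $\Psi_\lambda=ma$ on $N_1$. So \eqref{root} gives $(y+2)^2\ge\Theta+ma$, whence $y>1.17$ and $\lambda<3.36$. If $\lambda\le2.8$, then \eqref{lam} gives $m>1.97y>2$, a contradiction. If $\lambda>2.8$, then $a>3.97$, $y<1.73$, and $m>0.69y$. Thus $\Theta\le(y+2)^2-2.7y<9.3$, again a contradiction.

In Cases (b) and (c), $\Psi_{a-1}\ge0$ on $N_0$ and $N_2$, while $\Psi_{a-1}=9-\Theta<-3.7$ on $N$. On $N_1$ this form is nonnegative in Case (c), as $v_3=0$ there. In Case (b) it equals
\[
(1-g)^2\big[m_0a+m_1\big((p_1+p_2+1)^2-a^2\big)\big]>-2.8 .
\]
Both contradict additivity.

Hence $N_2=N_s\pa N_3$, where $N_3$ is a component of degree three. Counting elements, $N_s$ is a resistor or, under (H8) only, $R+L$ or $R+C$. Let $Y_s$ be its admittance and $Y_2=1/Z_2$. One has $|Z_1(s_0)|<1$ in Case (a), and $|Z_1(s_0)|<0.31$ otherwise. Therefore
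\begin{equation}\label{Ys}
\Re Y_s(s_0)\le\Re Y_2(s_0)<\begin{cases}0.34/4.3^2<0.019&\text{in Case (a)},\\0.09/5.1^2<0.0035&\text{in Cases (b), (c)}.\end{cases}
\end{equation}

\emph{Step 3: $N_3$ has at least two resistors.}
Otherwise its admittance vanishes at $0$ or $\infty$, by the dual of Lemma~\ref{L1}. Then either $Y_s(0)=Y_2(0)\ge D(0)/\eta^2>0.026$, or $Y_s(\infty)=Y_2(\infty)\ge1-g>0.9$. By \eqref{Ys}, $N_s$ is not a resistor.

So Case (b) holds, and the pole $-\lambda$ of $Y_s$ is a root of $V_2$. Here $1<\lambda\le(2\eta+a)/(1-m_1)<22$. For $R+L$ one obtains $\Re Y_s(s_0)>0.026/(1+\eta)>0.0038$. For $R+C$ one obtains $\Re Y_s(s_0)>0.9\eta/(\eta+22^2)>0.01$. Both contradict \eqref{Ys}.

\emph{Step 4.} Now Case (b) holds, $g=0$, $Y_s$ is a constant $G<0.0035$, and $N_3$ is a five-element series connection. Its current is $I_3=I_c(1-GZ_2)$.

Put $\tau=1/a-1/\eta\in(0,1/2)$. Where $\Re(1/s)\ge-\tau$, one has $|Z|\le\eta^2$ and
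\[
|Z_1|\le\max\{m_0/a,\ |m_1-m_0\tau|\eta/a\}<1.1,
\]
so $|GZ_2|<1$. Thus $I_3$ is a cubic whose roots satisfy $\Re(-1/s)>\tau$.

If all components of $N_3$ had degree at most two, then \eqref{tab} and Lemma~\ref{Lf} would give $\Phi_\tau\ge0$ on $N_3$, $N_s$, and $N_1$. But $\Phi_\tau=a^2(9-\Theta)<0$ on $N$. Hence $N_3=R+N_4$, where $N_4$ has degree three and one resistor. By (F1), the series resistor can be moved into $N_1$. The resulting network belongs to Case (b) and contradicts Step~3.
\end{IEEEproof}

\begin{lemma}\label{Ldeg}
In Lemma~\ref{Lnf}, one has $\deg Z_1\ge2$.
\end{lemma}
\begin{IEEEproof}
Let $Z_1=(m_0+m_1s)/(s+a)$. By Lemma~\ref{Linf}, $m_1=Z_c(\infty)\ge1$, so \eqref{m} excludes (H8). Under (H7), $Y_0=g$ and $m_1=1/(1-g)$.

Put $U=(s+\eta)^2$, $W=(s+1)^2$, and $\Delta=U-W$. The forms $\Phi_0$ and $S$ depend linearly on the product $V(s)I(s')$. The sum of these products for $N_0$ and $N_1$ is
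\[
(s'+a)\Big[sW(s)W(s')+\frac{g}{1-g}s\Delta(s)\Delta(s')+gaU(s)U(s')+m_0D(s)D(s')\Big].
\]
The second term belongs to a network $R\pa L$ whose inductor current is a constant multiple of the linear polynomial $\Delta$. The last two belong to networks $R\pa C$. By \eqref{tab}, $\Phi_0$ and $S$ are nonnegative on these three terms. They are also nonnegative on $N_2$, by Lemmas~\ref{Lf} and~\ref{LS}. So Lemma~\ref{Lalg} applies with $V_1=s(s+1)^2$ and gives a contradiction.
\end{IEEEproof}

\section{Lemmas on Five-Reactive Realizations}

\begin{lemma}\label{Lh}
The function $h$ is well defined and continuous. Its values are exactly the ratios realized by $N_0\pa(K_4+M_2)$, where $Y_0=g\ge0$ and the two parts have denominators $(s+a)(s+p_1)$ and $(s+a)(s+p_1)(s+p_2)$, with the pole $-a$ cancelling. The case $g=0$ corresponds to $t=1$, and $h(1)=\eta_3$. Moreover, $h$ attains its maximum, $\eta_3\le\eta_4<5.8$, and the range of $h$ contains $[\eta_1,\eta_4]$.
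\end{lemma}
\begin{IEEEproof}
As $b$ increases over $(0,\infty)$, the left side of \eqref{e4} increases to $\infty$, while $a$ and the right side decrease from $\infty$. So $b$ is unique and depends continuously on $t$.

Rescale such a network so that $p_1=t$, $p_2=1/t$, and $Z_c=(s+\zeta)^2/(s^2+Es+1)$. Here $\zeta>E$ in all cases used in this paper, since $\eta>2\ge p_1+p_2$ before rescaling; the description of the values of $h$ is understood for $\eta>2$. The numerator of $Z_2$ is $(s+\zeta)^2(s+a)-(s+1/t)(s^2+at)$, with coefficients
\[
v_2=2\zeta+a-1/t>0,\qquad v_1=\zeta^2+2\zeta a-at,\qquad v_0=a(\zeta^2-1).
\]
By \eqref{M2}, it belongs to $M_2$ if and only if $v_0=(aE+1)v_2$ and $(aE+1)v_1+av_2=(a+E)v_0$. With $b=\zeta/a$, these conditions read
\[
\zeta^2-2\zeta E=aE+1-t^{-2}+2b-\frac1{ta},\qquad \zeta^2-2\zeta E=b^2+4b+1-t^2,
\]
which are equivalent to \eqref{e4}.

The function $1/Z_c+g$ has a double zero exactly for $g=(E^2-4)/(4(\zeta^2-E\zeta+1))\ge0$. That zero is $-(\zeta E-2)/(2\zeta-E)$, so the ratio is $h(t)$. At $t=1$ one has $\zeta=b+4=h(1)$, and \eqref{e4} becomes $(\zeta-1)^2(\zeta-4)^2=2\zeta^2$. At $t=2$ one finds $2.4<b<2.5$, $6.8<\zeta<7$, and $h(2)<5.2$.

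Return to the normalization \eqref{Z}. The estimates \eqref{arange} and \eqref{est} do not use minimality. If $h(t)\ge\eta_3$, then $p_1+p_2\le2$ and $p_1p_2>0.9$, so $E<2.2$. Hence the maximum is attained, and continuity gives the claim on the range.

Finally, suppose $h(t)=\eta\ge5.8$. Then $g\eta^2\le\kappa<0.0201$, $p_1\le1+\eta\sqrt g<1.142$, and $a\le\eta/(\sqrt\Theta-2)<3.49$. So
\[
\Re Z_1(s_0)\ge\frac{(\eta-ap_1)^2}{(\eta+p_1^2)(\eta+a^2)}>0.025>\frac{\kappa}{0.962^2},
\]
which contradicts \eqref{est}.
\end{IEEEproof}

\begin{lemma}\label{L5}
The constant $\eta_2$ is well defined, and this ratio is realized by $K_3+M_2$. If $q=s+a$ and $\deg Z_1=2$, then $\eta\in\{\eta_2,\eta_3\}$ under (H7), and $\eta\le\eta_4$ under (H8).
\end{lemma}
\begin{IEEEproof}
The first equation of \eqref{e2} defines $a$ as a decreasing function of $\eta$. The left side of the second is then increasing. It is below $1$ at $\eta=5.35$ and above $1$ at $\eta=5.4$. Thus $\eta_2$ exists and is unique.

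Now let $\deg Z_1=2$. Then $N_1$ has at least three elements and $N_2$ at least four. Under (H8), $N_0$ is present, by Lemmas~\ref{LS} and~\ref{Linf}. So under either hypothesis these counts are exact and $Y_0=g$. Since $Z_1(\infty)=Z_c(\infty)\ge1$, $N_1$ is $K_3$ or $K_4$, and $N_2$ is some $M_j$.

Under (H7), $g=0$. The coefficient of $s$ in $V_2$ is at least $\eta^2+2\eta a-a>0$, which excludes $M_3$. The loss polynomial of $N_2$ is
\begin{align*}
(a^2-T-1)x^2+(\eta^2-Ta^2)x+a^2\eta^2&\quad\text{for }K_3,\\
((a+1)^2-\Theta)x^2+(\eta^2+2a-(T+1)a^2)x+a^2(\eta^2-1)&\quad\text{for }K_4 .
\end{align*}
For $M_1$ it would be constant. With $K_3$, this gives $\eta^2=T(T+1)>72$. With $K_4$, it gives $a>2.17$ and $\eta^2=(T+1)a^2-2a>38$. Both contradict $\eta^2<34$, so $N_2=M_2$.

With $K_4$, Lemma~\ref{Lh} gives $\eta=\eta_3$. With $K_3$, the loss polynomial must be $a^2\eta^2(1-x/w)^2$, which is \eqref{e2}. Conversely, if \eqref{e2} holds, Lemma~\ref{L1} supplies a network $K_3+M_2$ whose impedance has the same real part on the axis as $Z$. Neither function has poles in the closed right half-plane or at $\infty$, so they are equal.

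Under (H8), $K_3$ would give $\Re Z_1(s_0)\ge\eta^2/((\eta+4)(\eta+a^2))>0.17$, contrary to \eqref{est}. So $N_1=K_4$, and $Z_2(0)=Z_c(0)-Z_c(\infty)\ge\eta^2-1$. By \eqref{arange} and \eqref{est},
\begin{equation}\label{u}
0.09>\Re Z_2(s_0)=Z_2(0)\frac{I_c(0)^2}{|I_c(s_0)|^2}(1-u\eta)^2\ge0.15\,(1-u\eta)^2 .
\end{equation}
Here $u=0$ for $M_1$, and $u>1/(p_1p_2)\ge1$ for $M_3$. Hence $N_2=M_2$, and Lemma~\ref{Lh} gives $\eta\le\eta_4$.
\end{IEEEproof}

\section{Lemmas on Six-Reactive Eight-Element Realizations}

\begin{lemma}\label{L33}
If $q=s+a$ and $\deg Z_1=3$, then (H8) holds and $\eta=\eta_*$.
\end{lemma}
\begin{IEEEproof}
Both $N_1$ and $N_2$ have four elements, and $N_0$ is absent. By Lemmas~\ref{Linf} and~\ref{L1}, $Z_1(\infty)=1$, $Z_1(0)=0$, and $Z_2(0)=\eta^2$. So \eqref{u} applies and gives $u=1/w$.

By frequency inversion in Lemma~\ref{L1}, the loss polynomial of $N_1$ is $x(x-v)^2$ with $v\in\{0,a/(a+2),w\}$. If $v<1$, then $\Re Z_1(s_0)>(\eta-1)^2/(3.33(\eta+1)^2)>\kappa$. Hence $v=w$. Both loss polynomials now vanish at $x=w$, and so does $x^2-Tx+\eta^2$. This forces $\eta=\eta_*$.
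\end{IEEEproof}

\begin{lemma}\label{L56}
Each of \eqref{e5} and \eqref{e6} has exactly one solution in $(\eta_3,\eta_*)$, and both solutions are less than $5.8$.
\end{lemma}
\begin{IEEEproof}
Primes denote derivatives in $\eta$. On this interval, $0.4<r<0.42$ and $0<r'/r<0.23$. In \eqref{xi}, the coefficient $2T-4/r$ is increasing and exceeds $11.6$. The right side, $J=(6\eta-\eta^2-1)(\eta-1)^2$, satisfies $J<14.6$ and $J'/J<-7$. Hence
\begin{equation}\label{xib}
\xi<1.15,\qquad \sqrt{r\xi}<0.7,\qquad \xi'/\xi\le J'/(2J)<-3.5 .
\end{equation}

In \eqref{e5}, it follows that $\rho:=-e'/e>1.6$, $e/r<1.75$, and $q_0>4.2$. Also $q_0'\le1+1.75(\rho+0.23)$. So the logarithmic derivative of $q_0-1+e$ is less than $0.45+0.55\rho<\rho$. Thus the left side of \eqref{e5} decreases, while the right side increases. To two decimals, the two sides are $2.64$ and $2.40$ at $\eta=5.715$, and $1.47$ and $4.87$ at $\eta=5.8$.

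In \eqref{e6}, the left side and $q_0$ increase. The right side equals $(\varepsilon+2/q_0)/(2+\varepsilon)$ with $\varepsilon=(2/q_0+\xi/\eta^2)^{1/2}$, so it decreases. To three decimals, the two sides are $0.149$ and $0.199$ at $\eta=5.715$, and $0.166$ and $0.129$ at $\eta=5.8$.
\end{IEEEproof}

\begin{lemma}\label{L24}
If $\deg q=2$, then (H8) holds and $\eta\in\{\eta_5,\eta_6,\eta_*\}$. Conversely, $\eta_5$ is realized by $K_4+Q_3$, and $\eta_6$ by $K_3+Q_2$.
\end{lemma}
\begin{IEEEproof}
\textit{Necessity.} There are six reactive elements and two resistors, so (H8) holds. Assume $\eta<\eta_*$, and write $q=s^2+q_1s+q_0$. By \eqref{root}, $q_1>1.57$.

By symmetry, $N$ is a series connection. No component is lossless, so $N=N_1+N_2$ with one resistor in each part. The least common multiple of their denominators is $(s+1)^2q$. At a root of $q$, both parts have a pole of the full order. Since their degrees sum to at most six, the denominators may be labeled as $q$ and $d=(s+1)^2q$. Thus
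\[
d_3=q_1+2,\quad d_2=q_0+2q_1+1,\quad d_1=2q_0+q_1,\quad d_0=q_0 .
\]
Let $P_1,P_2$ be the loss polynomials of $N_1,N_2$ taken as whole networks. Then
\begin{equation}\label{P}
P_2=\big(x^2+(q_1^2-2q_0)x+q_0^2\big)(x^2-Tx+\eta^2)-(x+1)^2P_1 .
\end{equation}

Suppose first that $Z_2(\infty)>0$. Then $Z_2(0)\le Z_2(\infty)$. So $N_1=K_1$ and $P_1=Rq_0^2$, with $\eta^2-1\le R\le\eta^2$. By Lemma~\ref{Lq}, $P_2=(x-x_1)^2(x-x_2)^2$ with $x_1,x_2\ge0$. Its coefficient of $x$ is nonpositive, so
\[
q_1^2-2q_0\le(2+T/\eta^2)q_0^2<2.35q_0^2 .
\]
This gives $q_0>0.6$ and $|q(s_0)|^2/q_0^2<1+2.35\eta+\eta^2/0.36<110$. Then $\Re Z_1(s_0)>31/110>\kappa$, which is impossible.

Hence $Z_2(\infty)=0$, and $N_1$ is $K_3$ or $K_4$ with $Z_1(\infty)=1$. It follows that $Z_2(0)>0$ and that $N_2$ is some $Q_j$. The coefficient of $x^3$ in \eqref{P} vanishes. So $q_1^2=2q_0+\Theta$ for $K_3$, and $q_1^2=\Theta$ for $K_4$. In both cases $q_1>3.5$, and $Q_4$ would require $u>q_1/(q_1+2)>0.6$.

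For $K_3$, the remaining coefficients of \eqref{P} give
\[
\eta^2q_0^2u^2=q_0^2+\eta^2-1-\Theta T,\qquad 2\eta^2q_0^2u=Tq_0^2-\Theta\eta^2 .
\]
With $\xi=\Theta\eta^2/q_0^2$, these are equivalent to $u=(T-\xi)/(2\eta^2)$ and \eqref{xi}. By \eqref{xib}, $0.14<u<0.18$. This excludes $Q_1$ and $Q_4$. It also excludes $Q_3$, which requires $1=q_0u(1-u)+(2q_1+1)u$. The condition for $Q_2$ is \eqref{e6}.

For $K_4$, put $e=1-q_0u$. The remaining coefficients give
\[
(1-e)^2=1+r(2q_0-T),\qquad 2e=r(\eta^2/q_0-q_0).
\]
The second equation says that $q_0=\sqrt{\eta^2+e^2/r^2}-e/r$. With $\xi=e^2/r$, the first then becomes $\xi+T=q_0+\eta^2/q_0$, which is equivalent to \eqref{xi}. By \eqref{xib}, $|e|<0.7$, $q_0>4.2$, and $0<u<0.41$. This excludes $Q_1$ and $Q_4$. It also excludes $Q_2$, which requires $1-e=(q_1+2)/(2+q_1/q_0)>1.9$. The condition for $Q_3$ is $e(q_0-1+e)=2q_1(1-e)$. It forces $e>0$, so it is \eqref{e5}.

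\textit{Sufficiency.} For $\eta=\eta_5$ or $\eta=\eta_6$, define $q$ and $u$ by the formulas above. Lemma~\ref{L1} supplies the two parts, and their loss polynomials satisfy \eqref{P}. So the sum of their impedances has the same real part on the axis as $Z$, and therefore equals $Z$.
\end{IEEEproof}

\section{Complete Proofs of Theorems \ref{T7}--\ref{T9}}

\begin{IEEEproof}[Proof of Theorem~\ref{T7}]
\textit{Necessity.} If $\eta>\eta_1$, a minimal realization satisfies (H7). Lemma~\ref{L24} gives $\deg q=1$. Lemmas~\ref{Ldeg} and~\ref{L33} give $\deg Z_1=2$. By Lemma~\ref{L5}, $\eta\in\{\eta_2,\eta_3\}$.

\textit{Sufficiency.} For $\eta\le3$, five elements suffice \cite[Theorems~IV.2, IV.3]{Supp}. The other ratios are covered by Lemmas~\ref{Lsuf}, \ref{Lh}, and~\ref{L5}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T8}]
\textit{Necessity.} Let $\eta>\eta_4\ge\eta_3$. By Theorem~\ref{T7}, a minimal realization satisfies (H8). If $\deg q=2$, Lemma~\ref{L24} applies. If $\deg q=1$, Lemmas~\ref{Ldeg} and~\ref{L5} give $\deg Z_1=3$, and Lemma~\ref{L33} gives $\eta=\eta_*$.

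\textit{Sufficiency.} Theorem~\ref{T7} and Lemma~\ref{Lh} cover $\eta\le\eta_4$, and Lemma~\ref{L24} covers $\eta_5$ and $\eta_6$. For $\eta=\eta_*$, $Z$ is a minimum function, and its Bott--Duffin network has eight elements.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T9}]
Theorem~\ref{T8} gives the lower bound, and the Bott--Duffin procedure gives the upper bound. By Lemmas~\ref{Lh} and~\ref{L56}, the constants $\eta_4,\eta_5,\eta_6$ are all less than $5.8$.
\end{IEEEproof}

\end{document}
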